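\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\tr}{^{\mathsf T}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\eps}{\varepsilon}
\allowdisplaybreaks

\title{On the Pathwise Equivalence of Momentum and Standard\\ Stochastic Gradient Methods across Non-Convex Barriers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For strongly convex risks, a momentum stochastic gradient method and the standard method with a re-scaled step-size stay close at every iteration when they process the same data. This article determines what becomes of that equivalence when the iterates cross barriers between local minimizers. We consider heavy-ball and Nesterov recursions in any dimension, with a fixed momentum parameter and a small constant step-size $\mu$. The risk is a smooth Morse function, the sample gradients are bounded and not confined to a half-space, and each barrier is crossed along a unique non-degenerate optimal path. We show that shared data couple the crossings as tightly as their rates allow. The slower algorithm almost never crosses first, and the two cross together with limiting probability $e^{-|\alpha|}$, where $\alpha$ is an explicit integral along the path. For risks whose wells have distinct depths and drain into the deepest one, we compute the limit of the largest mean-square distance over all iterations. Under the usual re-scaling this limit can be positive. It vanishes exactly when $\alpha=0$ at each barrier higher than those crossed before. With two wells this can always be arranged by an $O(\mu^2)$ correction to the step-size. When the limit vanishes, the distance is $O(\sqrt{\mu\log(1/\mu)})$ uniformly in time, and a lower bound for scalar problems shows that the exponent $1/2$ is optimal.
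\end{abstract}

\section{Introduction}

Online learning seeks minimizers of a risk
\begin{equation}
J(w)=\E\,Q(w;\theta),\qquad w\in\mathbb{R}^M,
\end{equation}
from a stream of independent samples $\theta_i$. With $g=\nabla_wQ$, the standard stochastic gradient recursion is
\begin{equation}\label{sgd}
x_i=x_{i-1}-\mu_s\,g(x_{i-1};\theta_i).
\end{equation}
A constant step-size $\mu_s$ lets this recursion learn indefinitely. The heavy-ball and Nesterov variants use a step-size $\mu_m$ and add a fraction $\beta$ of the previous displacement. We denote their iterates by $w_i$.

\subsection{The Equivalence Question}

Yuan, Ying, and Sayed \cite{YYS} proved that, for smooth strongly convex risks and fixed $\beta$, the choice
\begin{equation}\label{rule}
\mu_s=\mu=\frac{\mu_m}{1-\beta}
\end{equation}
gives
\begin{equation}\label{dmax}
d_{\max}(\mu):=\sup_{i\ge0}\E\|w_i-x_i\|^2=O(\mu^{3/2}).
\end{equation}
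This bound compares the trajectories produced by the \emph{same} data, and it covers \emph{all} iterations. They also observed overlapping learning curves for neural networks, which suggests that convexity might be unnecessary.

Over $O(1/\mu)$ iterations it is unnecessary, since both methods follow the gradient flow. Over an unlimited horizon, however, gradient noise carries the iterates from one local minimizer to another. Each transition passes near a saddle point, where small differences are amplified until one algorithm may cross while the other falls back. The distribution of each algorithm separately cannot settle whether this happens, because two algorithms with identical transition rates could still make their transitions at unrelated times.

\subsection{Main Conclusions}

We analyze the two recursions jointly, for smooth Morse risks with bounded and sufficiently rich gradient noise (Assumptions \ref{a1}--\ref{a2}). Suppose a well has depth $\Delta$, in the sense of large deviations, and is left along a unique non-degenerate optimal path $q_t$ with conjugate variable $p_t$ (Assumption \ref{a3}). Keep $\mu_m=(1-\beta)\mu$, allow $\mu_s=\mu(1+a\mu)$, and put
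\begin{equation}\label{alpha}
\alpha=bA-a\Delta,\qquad A=\int_{-\infty}^{\infty}\dot p_t\tr\dot q_t\,dt,\qquad
b=\begin{cases}\beta/(1-\beta)&\text{(heavy-ball)},\\ \beta^2/(1-\beta)&\text{(Nesterov)}.\end{cases}
\end{equation}

Theorem \ref{t-joint} shows that, as $\mu\to0$, the crossings are \emph{nested}: when the slower algorithm leaves the well, the faster one has already left or leaves with it. They leave together with probability tending to $e^{-|\alpha|}$. More generally, a single Poisson process describes the exit times of any finite family of such algorithms.

Theorem \ref{t-all} treats risks with any finite number of wells, provided they have distinct depths and drain into the deepest one (Assumption \ref{a4}). For two wells $w^o,w'$, starting in the shallower well $w^o$, it reads
\begin{equation}
\lim_{\mu\to0}d_{\max}(\mu)=\|w'-w^o\|^2\,(1-\varrho)\,\varrho^{\varrho/(1-\varrho)},\qquad \varrho=e^{-|\alpha|},
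\end{equation}
where the right side is zero if $\varrho=1$. So rule \eqref{rule} fails whenever $A\ne0$, however small the step-size. The corrected rule
\begin{equation}\label{newrule}
\mu_s=\mu\Big(1+\frac{bA}{\Delta}\,\mu\Big)
\end{equation}
gives $d_{\max}=O(\sqrt{\mu\log(1/\mu)})$. Theorem \ref{t-lower} shows that the exponent $1/2$ cannot be improved.

\subsection{Related Works in the Literature}

The re-scaling \eqref{rule} appears in the diffusion analysis of Wiegerinck, Komoda, and Heskes \cite{WKH}. Wang et al.\ \cite{Wang} removed convexity and compared the two methods in distribution, over $O(1/\mu)$ iterations and, near a manifold of minimizers, over $O(1/\mu^2)$ iterations. These horizons end long before a barrier is crossed.

Transitions of a \emph{single} process have been studied extensively. Azizian et al.\ \cite{Az} used Freidlin--Wentzell theory \cite{FW} to find the hitting times of \eqref{sgd} on the exponential scale. Li \cite{Li} examined how the sampling scheme affects exit times under momentum. For diffusions, sharp transition rates are given by Eyring--Kramers formulas. These were proved in the reversible case in \cite{BEGK}, derived formally in the irreversible case by Bouchet and Reygner \cite{BR}, and proved for classes of irreversible diffusions in \cite{LS,LMN,NG}. None of these works gives the joint law of two algorithms under common data. Work on synchronization by noise \cite{MS,FGS} does use common noise, but compares different initial conditions of one dynamical system.

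Several of our tools are borrowed. Lemma \ref{l-rate} is a statement of Eyring--Kramers type for the discrete recursions. Its proof combines Gaussian beams \cite{Ral}, transport equations as in \cite{BR}, and error-function test functions as in \cite{BEGK,LM}. We remove the velocity by perturbed test functions \cite{Ku}. The geometric form of the action is from \cite{HV}, and regularity results like Lemma \ref{l-geo} go back to \cite{DD}. The main new step is the comparison of two algorithms through the saddle in Lemma \ref{l-order}.

\subsection{Outline of Paper}

Section 2 states the assumptions. Section 3 transforms the momentum recursion and collects preparatory estimates. Section 4 treats one barrier and Section 5 the unlimited horizon. Section 6 examines scalar problems. The longer proofs are in the appendices.

Constants $c,C>0$ may change from line to line and never depend on $\mu$ or $i$. All estimates are for sufficiently small $\mu$. An event holds \emph{with overwhelming probability} (w.o.p.) if it fails with probability at most $e^{-c/\mu}$. We write
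\[
n=\lceil\mu^{-3}\rceil,\qquad \eps_\mu=\sqrt{\mu\log(1/\mu)}.
\]

\section{Stochastic Gradient Algorithms on Non-Convex Risks}

\begin{assumption}[\textbf{Conditions on risk function}]\label{a1}
The risk $J$ has finitely many critical points, all with invertible Hessian. As $\|x\|\to\infty$, $J(x)\to\infty$ and $\liminf\|\nabla J(x)\|>0$.
\end{assumption}

\begin{assumption}[\textbf{Conditions on gradient noise}]\label{a2}
The samples are i.i.d. The gradient $g(x;\theta)$ and each of its $x$-derivatives are bounded uniformly in $(x,\theta)$. For every $x$ and every $p\ne0$, $\Prob(p\tr g(x;\theta)<0)>0$.
\end{assumption}

No density is required, so finite data sets and mini-batches are allowed. The last condition excludes interpolating models, whose noise vanishes at a minimizer.

Introduce the Hamiltonian
\[
H(x,p)=\log\E\,e^{-p\tr g(x;\theta)}.
\]
By Assumption \ref{a2}, $H_{pp}>0$, and $\{p:H(x,p)\le0\}$ is compact and contains $0$. When $H(x,p)=0$, let $\E_p$ denote expectation with weight $e^{-p\tr g(x;\theta)}$, and set
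\[
X=H_p=-\E_p\,g,\qquad K=\E_p\nabla g .
\]
The matrix $K$ is symmetric. Hamilton's equations on $\{H=0\}$ are
\begin{equation}\label{ham}
\dot x=X,\qquad \dot p=Kp.
\end{equation}
Let $w^o$ be a local minimizer and $\cD$ its basin under the gradient flow. Its quasi-potential and its \emph{depth} are
\[
V(x)=\inf_\phi\int\cC(\phi,\dot\phi)\,dt,\qquad \Delta=\min_{\partial\cD}V,\qquad\text{where }\ \cC(x,v)=\max_{H(x,p)\le0}p\tr v .
\]
The infimum is over Lipschitz curves from $w^o$ to $x$. The function $V$ is locally Lipschitz and satisfies $H(x,\nabla V)\le0$ almost everywhere. Since
\begin{equation}\label{hoeff}
H(x,p)\le-p\tr\nabla J(x)+C\|p\|^2,
\end{equation}
we have $V\ge c(J-J(w^o))$, so the sublevel sets of $V$ are compact.

\begin{assumption}[\textbf{Simple exit}]\label{a3}
The minimum of $V$ on $\partial\cD$ is attained only at one point $w^s$, a saddle of index one. Its two descending branches lead to $w^o$ and to another local minimizer $w'$, the \emph{successor} of $w^o$. Up to time shifts, exactly one orbit $(q_t,p_t)$ of \eqref{ham} runs from $(w^o,0)$ to $(w^s,0)$ with $\int p_t\tr\dot q_t\,dt=\Delta$. Along it, the tangent spaces of the unstable manifold of $(w^o,0)$ and the stable manifold of $(w^s,0)$ share only the direction of the orbit.
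\end{assumption}

We call $q_t$ the \emph{optimal path}. When $M=1$, Assumption \ref{a3} only rules out a tie between the barriers on the two sides of $w^o$.

\begin{lemma}[\textbf{Local geometry}]\label{l-geo}
Let Assumptions \ref{a1}--\ref{a3} hold.

(a) Near $w^o$, $V$ is smooth, $\nabla^2V>0$, and the graph of $\nabla V$ is the local unstable manifold of $(w^o,0)$. This part does not need Assumption \ref{a3}.

(b) For every $t_0$ there are an open neighborhood $\cN$ of $\{q_t:t\ge t_0\}\cup\{w^s\}$ and a smooth function $\ell$ on $\cN$, with $\nabla\ell\ne0$, having the following properties. For $U=\ell^2/2$, the graph of $-\nabla U$ is a forward invariant part of the stable manifold of $(w^s,0)$. The sets $\{\ell<0\}$, $\{\ell=0\}$ and $\{\ell>0\}$ lie in $\cD$, in $\partial\cD$ and in the basin of $w'$, respectively.

(c) On $\{\ell<0\}$ we have $V+U\ge\Delta$, with equality only on the optimal path.
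\end{lemma}
\begin{proof}See Appendix \ref{A}.\end{proof}

Fix a small closed ball $B\subset\cN$ around $w^s$. For small $\gamma,\eta>0$, we have $V\ge\Delta+2\gamma$ on $\partial\cD\setminus\operatorname{int}B$ and on $\partial B\cap\{0\le\ell\le2\eta\}$. Define
\begin{equation}
\Omega=\big(\cD\cup(B\cap\{\ell<\eta\})\big)\cap\{V<\Delta+\gamma\}.
\end{equation}
A step of length $O(\mu)$ that leaves $\Omega$ ends either in $\{V\ge\Delta+\gamma\}$ or in the \emph{gate} $B\cap\{\eta\le\ell\le2\eta\}$. The only critical points in $\overline\Omega$ are $w^o$ and $w^s$. In the lemmas below, $B$ and $\eta$ are taken small enough for the algorithms under consideration.

\section{Momentum Acceleration}

\subsection{Transformed Recursion}

For fixed $\beta\in[0,1)$, consider
\begin{align}
\psi_{i-1}&=w_{i-1}+\beta'(w_{i-1}-w_{i-2}),\label{mom1}\\
w_i&=w_{i-1}+\beta(w_{i-1}-w_{i-2})-\mu_m\,g(\psi_{i-1};\theta_i),\qquad w_{-1}=w_0.\label{mom2}
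\end{align}
The heavy-ball method has $\beta'=0$, Nesterov's method has $\beta'=\beta$, and $\beta=0$ gives \eqref{sgd}. With $\mu_m=(1-\beta)\mu$, put
\[
m_i=\frac{w_{i-1}-w_i}{\mu},\qquad z_i=w_i-\frac{\mu\beta}{1-\beta}m_i,\qquad b=\frac{\beta}{1-\beta}-\beta'.
\]
Substitution gives
\begin{equation}\label{zrec}
z_i=z_{i-1}-\mu g_i,\qquad m_i=\beta m_{i-1}+(1-\beta)g_i,\qquad g_i=g(z_{i-1}+\mu b\,m_{i-1};\theta_i).
\end{equation}
Thus $\|m_i\|\le\sup\|g\|$ and $z_i-w_i=O(\mu)$. Our estimates are uniform over initial velocities obeying this bound.

By an \emph{algorithm} we mean \eqref{zrec} with $\mu$ replaced by $\mu(1+a\mu)$, for a fixed $a\in\mathbb{R}$. Its \emph{exponent} at $w^o$ is $bA+a\Delta$. The number $\alpha$ in \eqref{alpha} is the difference of two exponents.

We write $P$ for the one-step conditional expectation, $f^+$ for the next value of a function $f$ of the state, and $\delta f=f^+-f$. Let $\sigma$ be the exit time of $z_i$ from $\Omega$. For a stopping time $S$ of the data stream, define
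\begin{equation}
G(f)=\E\sum_{i<S\wedge\sigma}f(z_i,m_i),\qquad T=G(1),\qquad \bar T=T+e^{\Delta/(2\mu)}.
\end{equation}
We often use Dynkin's identity: $G(Pf-f)$ is the expected change of $f$ up to time $S\wedge\sigma$.

\subsection{Stability Estimates}

\begin{lemma}[\textbf{Stability}]\label{l-stab}
Under Assumptions \ref{a1}--\ref{a2}, every algorithm has these properties.

(a) From a compact subset of a basin, w.o.p.\ it follows the gradient flow into any given neighborhood of the minimizer within $O(1/\mu)$ steps, and stays there for $\mu^{-4}$ steps.

(b) From a fixed initial point, $\sup_i\E\|z_i\|^4=O(1)$. Uniformly in $i$, w.o.p.\ it visits any given neighborhood of the set of local minimizers during $[i,i+n]$.

(c) Let Assumption \ref{a3} hold and fix $\eps>0$. From any state in $\Omega$,
\begin{equation}\label{fixed}
\E[e^{V(z_i)/\mu};\,i<\sigma]\le e^{\eps/\mu}\qquad(i\ge n).
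\end{equation}
If $V(z_0)\le\Delta/4$, then also $G(e^{V/\mu})\le e^{\eps/\mu}\bar T$. Both bounds hold without Assumption \ref{a3} if $\Omega$ is replaced by $\{V<v\}$ with $v<\Delta$.
\end{lemma}
\begin{proof}See Appendix \ref{B}.\end{proof}

Now run two algorithms on the same data. Denote their states by $(x,m_1)$ and $(z,m_2)$, and their exponents by $\alpha_1,\alpha_2$. The sum defining $G$ then stops at $S\wedge\sigma_1\wedge\sigma_2$. Evaluate $X$ and $K$ at $(x,p(x))$, where $p=\nabla V$ near $w^o$ or $p=-\nabla U$ on $\cN$, as the context indicates. The scaled difference and its forcing term are
\begin{equation}\label{ddef}
d=\frac{z-x}{\mu}-\mu K\Big(\frac{b_2m_2}{1-\beta_2}-\frac{b_1m_1}{1-\beta_1}\Big),\qquad \mathsf f=(a_2-a_1)X+(b_2-b_1)KX.
\end{equation}

\begin{lemma}[\textbf{Equivalence near a minimizer}]\label{l-pair}
Let Assumptions \ref{a1}--\ref{a2} hold and take $p=\nabla V$.

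(a) For each $r>0$ there is a ball around $w^o$ such that, for all $i\ge n$,
\[
\Prob\big(\text{both algorithms stay in the ball up to time $i$, and }\|d_i\|>r\big)\le e^{-c/\mu}.
\]
If $d_0$ is bounded, this holds for all $i\ge0$ with $r$ replaced by a large constant.

(b) Let Assumption \ref{a3} hold, and let both algorithms start in $\{V\le\Delta/4\}$. There are $s>0$ and $v_0\in(0,\Delta/8)$, independent of $\Omega$, and a smooth map $d^o$ on $\{V\le2v_0\}$ such that
\begin{equation}\label{poly}
G\Big(\exp\frac{\min\{V(x)+s\|d-d^o(x)\|^2,\ 2v_0\}}{\mu}\Big)\le\mu^{-C}\bar T.
\end{equation}
The minimum is understood as $2v_0$ when $V(x)>2v_0$. On the optimal path, $p_t\tr d^o(q_t)=\int_{-\infty}^tp\tr\mathsf f$.
\end{lemma}
\begin{proof}See Appendix \ref{C}.\end{proof}

\begin{lemma}[\textbf{Exit rate}]\label{l-rate}
Under Assumptions \ref{a1}--\ref{a3} there is $k_0>0$, common to all algorithms, with the following property. Let $k=k_0\mu e^{-\Delta/\mu}$ and $V(z_0)\le\Delta/4$. Then $\E\sigma=O(1/k)$, the exit is through the gate w.o.p., and uniformly over stopping times $S$,
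\begin{equation}\label{hazard}
\Prob(\sigma\le S+n)=k\,e^{bA+a\Delta}\,\E(S\wedge\sigma)+o(1).
\end{equation}
\end{lemma}
\begin{proof}See Appendix \ref{D}.\end{proof}

The freedom to choose $S$ matters, since $S$ will be the exit time of another algorithm.

\section{Equivalence across One Barrier}

\begin{lemma}[\textbf{Nested exits}]\label{l-order}
Let Assumptions \ref{a1}--\ref{a3} hold. Suppose two algorithms use the same data, start in $\{V\le\Delta/4\}$, and satisfy $\alpha_2\ge\alpha_1$. Then
\[
\Prob(\sigma_2>\sigma_1+n)=O(\eps_\mu).
\]
\end{lemma}
\begin{proof}See Appendix \ref{E}.\end{proof}

The idea is to compare the conditional probabilities that the two algorithms complete the current ascent. Near $w^o$, their ratio is $e^{\alpha_2-\alpha_1}+O(\eps_\mu)$. Their difference is almost a martingale, so its negative part can grow in mean only where the difference changes sign. We show that the iterates are within $O(\mu)$ of each other at such moments, which makes the total growth small.

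Let $\tau$ be the first time that $w_i$ enters a fixed closed ball around $w'$ contained in the basin of $w'$.

\begin{theorem}[\textbf{Joint law of the transitions}]\label{t-joint}
Let Assumptions \ref{a1}--\ref{a3} hold. Run finitely many algorithms, with exponents $\alpha_j$, on the same data from fixed points of $\cD$. Take a Poisson process of unit intensity on $(0,\infty)^2$. Let $T_j$ be the smallest abscissa among its points with ordinate at most $e^{\alpha_j}$. As $\mu\to0$, the vector $(k\tau_j)_j$ converges in distribution to $(T_j)_j$, and
\begin{equation}\label{together}
\Prob(|\tau_j-\tau_l|\le\mu^{-4})\to e^{-|\alpha_j-\alpha_l|}.
\end{equation}
If $\alpha_l\ge\alpha_j$, then $\Prob(\tau_l>\tau_j+\mu^{-4})=O(\eps_\mu)$.
\end{theorem}

\begin{proof}
By Lemma \ref{l-stab}(a) we may restart all algorithms at time $n$ in $\{V\le\Delta/4\}$. By the same lemma and Lemma \ref{l-rate}, $\tau_j-\sigma_j=O(1/\mu)$ w.o.p. The last assertion is therefore Lemma \ref{l-order}.

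Put $r_j=e^{\alpha_j}$ and order the algorithms so that $r_1\ge r_2\ge\cdots$. For deterministic $S$, \eqref{hazard} says
\[
\Prob(k\sigma_1\le t)=r_1\int_0^t\Prob(k\sigma_1>t')\,dt'+o(1).
\]
By Gronwall's inequality, $k\sigma_1$ is asymptotically exponential with rate $r_1$.

Next take $S=\sigma_1\wedge\lfloor t/k\rfloor$. Lemma \ref{l-order} gives $k\E(S\wedge\sigma_j)=k\E S+o(1)$, and hence
\[
\Prob(\sigma_j\le S+n)\to\frac{r_j}{r_1}(1-e^{-r_1t}).
\]
Replacing $S$ by $S+n$ does not change this limit. Lemma \ref{l-order} then shows that these events decrease with $j$, up to probability $o(1)$. In the limit, therefore, the algorithms that leave together with the first are those with $r_j\ge Y$, where $Y$ is uniform on $(0,r_1)$ and independent of the exit time. This is the law of the leftmost Poisson point in the strip of height $r_1$.

By \eqref{fixed}, the remaining algorithms lie in $\{V\le\Delta/4\}$ at time $\sigma_1+n$ w.o.p. The strong Markov property and induction give the joint limit. The same induction shows that ties in the limit correspond to exits within $O(n)$ steps of each other. Since $\Prob(T_j=T_l)=e^{-|\alpha_j-\alpha_l|}$, we obtain \eqref{together}.
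\end{proof}

\section{Equivalence for All Time Instants}

\subsection{Main Result}

\begin{assumption}[\textbf{Funnel structure}]\label{a4}
There are at least two local minimizers, and their depths are distinct. Each one other than the deepest satisfies Assumption \ref{a3}. Taking successors repeatedly leads from any minimizer to the deepest.
\end{assumption}

Start in the basin of a minimizer $y_0$ other than the deepest. Let $y_{r+1}$ be the first minimizer after $y_r$ in the chain of successors that is deeper than $y_r$. This sequence of \emph{record wells} ends at the deepest minimizer $y_R$. Write $\Delta_r$ and $A_r$ for the quantities attached to $y_r$. Define
\[
\mathfrak d(\varrho)=(1-\varrho)\varrho^{\varrho/(1-\varrho)}\quad(0<\varrho<1),\qquad \mathfrak d(1)=0.
\]

\begin{theorem}[\textbf{Equivalence for non-convex risks}]\label{t-all}
Let Assumptions \ref{a1}, \ref{a2} and \ref{a4} hold, and fix $\beta$ and $a$. Run \eqref{mom1}--\eqref{mom2} with $\mu_m=(1-\beta)\mu$ and \eqref{sgd} with $\mu_s=\mu(1+a\mu)$. Use the same data and the same initial point in the basin of $y_0$. Then
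\begin{equation}\label{main}
\lim_{\mu\to0}\ \sup_{i\ge0}\E\|w_i-x_i\|^2=\max_{0\le r<R}\|y_{r+1}-y_r\|^2\ \mathfrak d\big(e^{-|bA_r-a\Delta_r|}\big).
\end{equation}
The limit is zero if and only if $bA_r=a\Delta_r$ for every $r<R$. In that case,
\begin{equation}\label{mainrate}
\sup_{i\ge0}\E\|w_i-x_i\|^2=O\big(\sqrt{\mu\log(1/\mu)}\big).
\end{equation}
\end{theorem}
\begin{proof}See Appendix \ref{F}.\end{proof}

\subsection{Interpretation of Equivalence Result}

For $\beta>0$, rule \eqref{rule} gives equivalence at all times exactly when every $A_r$ vanishes. When $R=1$, rule \eqref{newrule} always restores it, and no other value of $a$ does. If two record wells have different ratios $A_r/\Delta_r$, then no value of $a$ works.

The discrepancy can be substantial. For heavy-ball with $\beta=0.9$ and $|A|=0.1$, the two methods under \eqref{rule} cross together with limiting probability $e^{-0.9}\approx0.41$. With two wells, their largest mean-square distance is then about $0.32\,\|w'-w^o\|^2$.

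These differences appear only on the time scale of transitions. They are therefore consistent with the overlapping learning curves in \cite{YYS}.

\section{Scalar Problems}

Let $M=1$ and $g(x;\theta)=J'(x)+\varsigma(x)\theta$, where $\varsigma>0$ and $\theta$ is bounded with mean zero. With $\Lambda(r)=\log\E e^{-r\theta}$, we have $H=-pJ'+\Lambda(\varsigma p)$. On the optimal path put $r=\varsigma p$. The equation $H=0$ gives $X=\varsigma(\Lambda'(r)-\Lambda(r)/r)$. Since $r$ vanishes at both ends of the path,
\begin{equation}\label{scalarA}
A=\int X\,dp=-\int_{w^o}^{w^s}\big(r\Lambda'(r)-\Lambda(r)\big)\,d\log\varsigma .
\end{equation}
The factor in parentheses is positive for $r\ne0$. Hence $A=0$ for additive noise, while $A\ne0$ whenever the noise level is strictly monotone along the ascent.

All three cases of Section 5.2 occur. Take $\theta=\pm1$ with equal probabilities. Choose smooth functions $p(x)$ and $\varsigma(x)\ge1$, bounded together with their derivatives. Let $p$ have finitely many zeros, all simple, and let $p(x)\operatorname{sign}x\ge c$ for large $|x|$. Then $J'=\log\cosh(\varsigma p)/p$ satisfies Assumptions \ref{a1}--\ref{a2}. The barriers are the increments of $\int p\,dx$, so they can be prescribed to satisfy Assumption \ref{a4}. Independently, $\varsigma$ can be made constant on one ascent and strictly monotone on another.

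\begin{theorem}[\textbf{Optimality of the exponent}]\label{t-lower}
In the setting of Theorem \ref{t-all}, let $M=1$, $g=J'(x)+\theta$, $a=0$ and $\beta>0$. Then
\[
c\sqrt\mu\ \le\ \sup_{i\ge0}\E|w_i-x_i|^2\ \le\ C\sqrt{\mu\log(1/\mu)}.
\]
\end{theorem}
\begin{proof}See Appendix \ref{G}.\end{proof}

\section{Conclusion}

Under our assumptions, common data make the barrier crossings of momentum and standard stochastic gradient methods nested. For funnel-shaped risks, this reduces equivalence at all times to one scalar identity per record well. When the identities hold, the mean-square distance is at most of order $\sqrt\mu$, up to a logarithm. When one fails, the distance has an explicit positive limit. The analysis does not cover non-differentiable losses, unbounded or degenerate noise, or $\beta\to1$. Theorem \ref{t-all} also leaves open landscapes in which the successor relation has a cycle that avoids the deepest well.

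\appendix

\section{Proof of Lemma \ref{l-geo}}\label{A}

Along an orbit in $\{H=0\}$, we have $\cC(x,\dot x)=p\tr\dot x$, and this is positive if $p\ne0$. Away from critical points, $\{H(x,\cdot)\le0\}$ is a smooth strongly convex body. By \eqref{hoeff}, it contains $c\nabla J(x)$ in its interior. So $\cC(x,v)-c\nabla J\tr v$ is a smooth Finsler metric there, with the same minimizing curves as $\cC$.

We use two standard facts. First, minimizing curves of a smooth Finsler metric are geodesics \cite[Ch.~6]{BCS}; by Maupertuis' principle these are reparametrized projections of orbits in $\{H=0\}$. Second, the stable and unstable manifolds of a hyperbolic equilibrium of a smooth Hamiltonian system are smooth and Lagrangian.

At a critical point put $R_g=\E gg\tr>0$. The linearization of \eqref{ham} is $\dot x=-\nabla^2J\,x+R_gp$, $\dot p=\nabla^2J\,p$, which is hyperbolic.

\emph{Part (a).} At $w^o$ the unstable subspace is $x=\Sigma p$, where $\Sigma>0$ solves $\nabla^2J\,\Sigma+\Sigma\nabla^2J=R_g$. So the unstable manifold is locally the graph of $\nabla\hat V$, with $\hat V(w^o)=0$ and $\nabla^2\hat V(w^o)=\Sigma^{-1}$. We have $\cC(x,v)\ge\nabla\hat V\tr v$, with equality along its orbits. Since also $\cC\ge0$, it follows that $V=\hat V$ on a small sublevel set. For later use, the field $X(x,\nabla V(x))$ satisfies at $w^o$
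\begin{equation}\label{atmin}
\nabla X=\Sigma\,\nabla^2J\,\Sigma^{-1},\qquad \operatorname{div}X=\tfrac12\E[g\tr\nabla^2V g].
\end{equation}

\emph{Part (b).} Let $v$ be a unit eigenvector of $\nabla^2J(w^s)$ for its negative eigenvalue $-\lambda_s$. The stable subspace is
\[
p=-\frac{2\lambda_s}{v\tr R_gv}\,vv\tr x .
\]
So the stable manifold is locally the graph of $-\nabla U$, with $U(w^s)=0$. It contains the stable hypersurface of the gradient flow, at $p=0$. On that hypersurface $U$ and $\nabla U$ vanish, and the second normal derivative of $U$ is positive. Taylor's formula gives $U=\ell^2/2$ with $\ell$ smooth and $\nabla\ell\neq0$. Nearby points on the two sides follow the two descending branches. We choose the sign of $\ell$ to be negative on the side of $\cD$.

On the whole stable manifold, $U=\int_0^\infty p\tr\dot x\,dt$ is the cost of the forward orbit. Therefore $V+U\ge\Delta$ there, with equality along $(q_t,p_t)$.

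We claim that the manifold remains a graph as we move backward along this orbit. While it is a graph, $Y_t=-\nabla^2U(q_t)$ solves
\[
-\dot Y=H_{xx}+H_{xp}Y+YH_{px}+YH_{pp}Y.
\]
Completing the square bounds the right side below by $-CI$. So $Y_t$ stays bounded below on bounded backward intervals. For an upper bound, note that
\[
\Delta-U(q_t+h)\le V(q_t+h)\le V(q_{t-1})+\int_0^1\cC(q_{t-1+r}+rh,\ \dot q_{t-1+r}+h)\,dr .
\]
Equality holds at $h=0$, and the right side is smooth in $h$, locally uniformly in $t$. Thus $Y_t\le CI$, which proves the claim.

The projection to $x$ is injective on the compact arc in (b), since $V(q_t)$ increases strictly. It is therefore a diffeomorphism near that arc. Extend $\ell$ as $-\sqrt{2U}$ along it. Finally, keep only the points whose forward orbits remain in this neighborhood. They form an open set containing the arc, because $w^s$ is a sink for the projected flow.

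\emph{Part (c).} Suppose $\ell(x)<0$ and $V(x)+U(x)=\Delta$. Fix a small $v\in(0,V(x))$. After its last visit to $\{V\le v\}$, a nearly optimal curve from $w^o$ to $x$ stays in a compact subset of $\cD\setminus\{w^o\}$. Its length is bounded, by the Finsler property. Compactness and lower semicontinuity yield a curve of cost $V(x)-v$ from $\{V=v\}$ to $x$.

Prepend the orbit from part (a) and append the forward orbit from part (b). The resulting curve joins $w^o$ to $w^s$ at the minimal cost $\Delta$, and meets no critical point in between. It is thus the projection of an orbit. By Assumption \ref{a3}, it is the optimal path. \qed

\section{Proof of Lemma \ref{l-stab}}\label{B}

In Appendices \ref{B}--\ref{E}, $\mu$ denotes the actual step-size in \eqref{zrec}, or that of the first algorithm of a pair. This does not affect the error bounds.

Part (a) follows from \eqref{zrec} by the Azuma--Hoeffding and Gronwall inequalities on blocks of $O(1/\mu)$ steps, and a union bound over blocks.

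For a smooth function $W$, Taylor expansion gives
\begin{equation}\label{exp}
\log\frac{Pe^{W/\mu}}{e^{W/\mu}}=H(z,\nabla W)+\frac\mu2\E[g\tr\nabla^2Wg]+O(\mu\|\nabla W\|+\mu^2).
\end{equation}
At each critical point $y$ that is not a minimizer, choose an eigenvector $v_y$ of negative curvature and a cutoff $\chi_y$ equal to one near $y$. Set
\[
J_0=J-N\sum_y\chi_y\,\eta'\big(1-e^{-(v_y\tr(x-y))^2/\eta'}\big).
\]
Choose $N$ so large that $\E[g\tr\nabla^2J_0g]<0$ at each such $y$. We have $(v_y\tr(x-y))(v_y\tr\nabla J)\le C\|x-y\|^3$. Choosing first the supports and then $\eta'$ small therefore ensures
\[
\nabla J_0\tr\nabla J\ge\tfrac12\|\nabla J\|^2,\qquad \|\nabla J_0\|\le C\|\nabla J\|.
\]
After multiplying $J_0$ by a small constant, \eqref{hoeff} gives $H(x,\nabla J_0)\le-c\|\nabla J\|^2$.

By \eqref{exp}, $f=e^{J_0/\mu}$ satisfies $Pf\le(1-c\mu)f$ outside any fixed neighborhood of the minimizers. Inside it, $Pf\le e^{C/\mu}$. Hence $\sup_i\E f(z_i)\le e^{C/\mu}$, and the probability of avoiding the neighborhood during $[i,i+n]$ is at most $e^{C/\mu}(1-c\mu)^n$. Assumption \ref{a1} makes $J$ grow at least linearly, which gives the moment bound. This proves (b).

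For (c), choose a nondecreasing $1$-Lipschitz function $\zeta$, within $\eps$ of the identity and constant near $0$ and near $\Delta$. By convexity, $H(x,\nabla(\zeta\circ V))\le0$ almost everywhere. Let $\tilde V$ be a mollification of $\zeta\circ V$. It is constant on fixed neighborhoods of $w^o$ and $w^s$. By Jensen's inequality, the positive part of $H(x,\nabla\tilde V)$ tends to zero on $\overline\Omega$ with the mollification radius.

For a small enough radius, $W=(1-\eps)\tilde V+\eps J_0$ therefore satisfies $H(x,\nabla W)\le-c\|\nabla J\|^2$ on $\overline\Omega$. At $w^s$ the second term of \eqref{exp} is negative. Thus $f=e^{W/\mu}$ obeys
\[
Pf\le(1-c\mu)f+e^{C\eps/\mu}\quad\text{on }\Omega,\qquad |W-V|\le C\eps,
\]
where $C$ does not depend on $\eps$. Iterating this inequality gives \eqref{fixed}, and summing it gives the bound on $G$, after renaming $\eps$. The same proof applies to $\{V<v\}$. \qed

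\section{Proof of Lemma \ref{l-pair}}\label{C}

Put $\nu=1+\|d\|^2$. Subtract the two recursions and use $\delta m_j=(1-\beta_j)(g_j-m_j)$. With $g$ and $\nabla g$ evaluated at $x$, we obtain
\[
\delta d=-\mu\big[\nabla g\,d+(\nabla g-K)(b_2m_2-b_1m_1)+(a_2-a_1)g+(b_2-b_1)Kg\big]+O(\mu^2\nu).
\]
For either choice of $p$, and bounded $z-x$, it follows that
\begin{equation}\label{dd}
\delta d=O(\mu\sqrt\nu),\qquad \E_p\,\delta d=\mu(\mathsf f-Kd)+O(\mu^2\nu).
\end{equation}
We also use an elementary bound. If $|\delta\Xi|\le C\mu$ and $\E\,\delta\Xi\le-c\mu$, then for small $s>0$,
\begin{equation}\label{drift}
\E e^{s\,\delta\Xi/\mu}\le1-sc/2.
\end{equation}

\emph{Part (a).} In a ball of radius $\rho$ around $w^o$, \eqref{dd} gives
\[
\E\,\delta d=-\mu\nabla^2J(w^o)d+O(\mu\sqrt\nu(\rho+\mu)).
\]
For small $\rho$, we may apply \eqref{drift} to $\Xi=\log\nu$ whenever $\|d\|\ge r/2$. Therefore
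\[
P\nu^{s/\mu}\le(1-c)\nu^{s/\mu}+C(1+r^2/4)^{s/\mu}.
\]
Initially $\nu\le\mu^{-2}$. Iteration and Markov's inequality prove both claims.

\emph{Part (b).} Let $d^o(x)$ be the terminal value of the bounded solution of $\dot d=\mathsf f-Kd$ along the orbit from $w^o$ to $x$. This map is smooth, because $K>0$ near $w^o$ and the backward flow contracts exponentially. It satisfies $d^o(w^o)=0$ and $(\nabla d^o)X=\mathsf f-Kd^o$. By \eqref{ham}, $\frac{d}{dt}(p\tr d^o)=p\tr\mathsf f$, which is the stated identity.

Set $\xi=d-d^o(x)$ and $V_2=V(x)+s\|\xi\|^2$. For bounded $\xi$, \eqref{dd} gives $\delta\xi=O(\mu)$ and $\E_p\delta\xi=-\mu K\xi+O(\mu^2)$. Consider the increasing function $\phi(v)=e^v(N+v)^{-N}$ at $v=V_2/\mu$. Its logarithmic derivative is $1-\epsilon$, where $\epsilon=N/(N+v)$.

Since $|\delta v|^2\le C(\mu v+\mu^2)$, the second-order term in $\delta\log\phi$ is at most $C\mu$, with $C$ independent of large $N$. Strong convexity of $H$ in $p$ gives
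\[
H(x,(1-\epsilon)p)\le-c\epsilon(1-\epsilon)\|p\|^2 .
\]
Changing the tilt from $p$ to $(1-\epsilon)p$ changes the mean of $\delta\xi/\mu$ by $O(\epsilon\|p\|)$. Hence, for small $s$,
\begin{align*}
\log\frac{P\phi}{\phi}&\le(1-\epsilon)\big[-c\epsilon\|p\|^2-cs\|\xi\|^2+Cs\epsilon\|p\|\|\xi\|+Cs^2\|\xi\|^2\big]+C\mu\\
&\le-c\epsilon(1-\epsilon)\mu v+C\mu
\end{align*}
on a small sublevel set $\{V_2\le v_1\}$, with $v_1<\Delta/4$. For $v\ge N$ we have $\epsilon(1-\epsilon)v\ge N/4$. So for large $N$ the function $f=\phi((V_2\wedge v_1)/\mu)$ satisfies
\[
Pf-f\le-\tfrac\mu2f\,\mathbf 1_{V_2\le v_1}+C\mu .
\]
Summation gives $G(e^{V_2/\mu}\mathbf 1_{V_2\le v_1})\le\mu^{-C}\bar T$.

To treat $\{V_2>v_1\}$, apply part (a) to the $n$ steps preceding each time. This gives
\[
G(\|d\|>r)\le n+(n+1)\,G(\text{not both in the ball})+e^{-c/\mu}T.
\]
With Lemma \ref{l-stab}(c), we get $G(V_2>v_1)\le e^{-c/\mu}\bar T$, where $c$ does not depend on $\Omega$. Any $v_0$ with $2v_0<\min(c,v_1)$ now satisfies \eqref{poly}. \qed

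\section{Proof of Lemma \ref{l-rate}}\label{D}

It suffices to treat $a=0$, since replacing $\mu$ by $\mu(1+a\mu)$ multiplies $k$ by $e^{a\Delta}+o(1)$. Assume at first that $S$ is bounded. Applying \eqref{poly} to two identical copies gives
\begin{equation}\label{poly1}
G(e^{\bar V/\mu})\le\mu^{-C}\bar T,\qquad \bar V=V\wedge2v_0 .
\end{equation}

\paragraph{Step 1: Occupation near the minimizer.}
Here $p=\nabla V$. Fix $y$ with $V(y)\le v_0$ and a small $s_0>0$. Solve
\[
\dot y_t=-X(y_t),\qquad \dot\Sigma_t=-\nabla X\,\Sigma_t-\Sigma_t\nabla X\tr+H_{pp},\qquad y_0=y,\quad \Sigma_0=s_0I.
\]
By \eqref{atmin}, $y_t\to w^o$ and $\Sigma_t\to\nabla^2V(w^o)^{-1}$ exponentially. Also by \eqref{atmin}, the function
\[
\mathcal I=\tfrac12\E_p[g\tr\nabla^2Vg]-\operatorname{div}X+b\,p\tr KX
\]
vanishes at $w^o$. With $\xi=z-y_t$, $\Gamma=\Sigma_t^{-1}$, and coefficients evaluated at $y_t$, define
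\[
f_t=\sqrt{\det\Gamma}\,\exp\Big(\int_0^t\mathcal I(y_r)\,dr+\frac{\bar V(z)}\mu-\frac{\xi\tr\Gamma\xi}{2\mu}-\frac{\mu b\,p\tr Km}{1-\beta}\Big).
\]
Suppose $\|\xi\|\le\mu^{2/5}$. Expand, using $H(z,\nabla V(z))=0$ and $H_x=-Kp$. Both $\log(Pf_t/f_t)$ and $\log(f_{t+\mu}/f_t)$ equal
\[
-X\tr\Gamma\xi-\xi\tr\Gamma\nabla X\,\xi+\tfrac12\xi\tr\Gamma H_{pp}\Gamma\xi+\mu\Big(\tfrac12\E_p[g\tr(\nabla^2V-\Gamma)g]+b\,p\tr KX\Big)+O(\mu^{6/5}).
\]
In the first expansion, the last term in the exponent of $f_t$ cancels the contribution $\mu bH_x\tr m$ of the shifted gradient.

For $\|\xi\|>\mu^{2/5}$, both $Pf_t$ and $f_{t+\mu}$ are at most $C\exp(\bar V/\mu-c\mu^{-1/5})$. Moreover, $|G(Pf_t-f_t)|\le Ce^{2v_0/\mu}$ by Dynkin's identity. Using \eqref{poly1}, we find
\[
G(f_t)=(1+O(\mu^{6/5}))\,G(f_{t+\mu})+O(\mu^2\bar T).
\]
Iterate until $t\approx\log^2(1/\mu)$. At that time $f_t=\mathsf a(y)+o(1)$ on $\|\xi\|\le\mu^{2/5}$, where
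\[
\mathsf a(y)=\sqrt{\det\nabla^2V(w^o)}\ \exp\int_0^\infty\mathcal I(y_t)\,dt .
\]
By \eqref{poly1}, the complement of that set contributes $o(\bar T)$ to both $G(f_t)$ and $G(1)$. Consequently, uniformly in $y$,
\begin{equation}\label{bump}
G(f_0)=\mathsf a(y)T+o(\bar T).
\end{equation}

Choose the time origin so that $V(q_1)<v_0$, and apply Lemma \ref{l-geo} with $t_0=-2$. Let $\cN_0$ be a small neighborhood of $\{q_t:-1\le t\le0\}$. By the last condition of Assumption \ref{a3}, near $\overline{\cN_0}$ the function $W=V+U-\Delta$ is comparable to the squared distance from the optimal path. We claim that, for continuous $\psi$ supported near $\overline{\cN_0}$,
\begin{equation}\label{laplace}
G(\psi e^{-U/\mu})=\frac{e^{-\Delta/\mu}}{(2\pi\mu)^{M/2}}\Big(T\int\psi\,\mathsf a\,e^{-W/\mu}\,dy+o(\mu^{(M-1)/2})\bar T\Big).
\end{equation}
To see this, integrate \eqref{bump} against $h(y)=\psi e^{-W/\mu}$. This gives the formula for $G(e^{\bar V/\mu}h)$ with $h$ replaced by $h*\mathsf g$, where $\mathsf g$ is the centered Gaussian density of covariance $\mu s_0I$. Since $\sqrt W$ is Lipschitz,
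\[
|h-h*\mathsf g|\le(C\sqrt{s_0}+o(1))\,h_1*\mathsf g+e^{-c/\mu},
\]
where $h_1$ is $e^{-W/(4\mu)}$ restricted to a slightly larger neighborhood. We have $\int h_1=O(\mu^{(M-1)/2})$. Bound the error by \eqref{bump} and \eqref{poly1}, then let $\mu\to0$ followed by $s_0\to0$.

\paragraph{Step 2: Approximate crossing probability.}
Now take $p=-\ell\nabla\ell$ on $\cN$, and put $y=-\nabla\ell\tr g$. The equation $H=0$ is equivalent to $\E\int_0^ye^{-\ell r}dr=0$, which extends to $\ell=0$ by continuity. Define
\[
\lambda=\E\int_0^yre^{-\ell r}dr>0,\qquad \mathcal R=\tfrac12\E_p[g\tr\nabla^2\ell\,g]-\tfrac12\E\int_0^yr^2e^{-\ell r}dr.
\]
Integration by parts gives the first identity below. The second then follows from $\dot p=Kp$:
\begin{equation}\label{ellid}
X\tr\nabla\ell=-\lambda\ell,\qquad \nabla^2\ell\,X=(K+\lambda)\nabla\ell .
\end{equation}
Integrating along the forward flow of $X$, let
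\[
\ell_1=\int_0^\infty e^{-\int_0^t\lambda}\big(\mathcal R+b\nabla\ell\tr KX\big)\,dt .
\]
This function is smooth, since $\lambda>0$ and the flow converges exponentially with its derivatives. Set
\[
u^\pm=\frac1{\sqrt\mu}\Big(\ell+\mu\ell_1-\frac{\mu^2b\nabla\ell\tr Km}{1-\beta}\pm C_0\mu^2\Big).
\]
The superscript $\pm$ on $u$, and on $F$ below, refers to this sign. Let $\Phi$ and $\varphi$ be the standard normal distribution function and density. With $Y=\delta u/\sqrt\mu$, we have exactly
\[
\delta\Phi(u)=\sqrt\mu\,\varphi(u)\int_0^Ye^{-\sqrt\mu\,ur-\mu r^2/2}\,dr .
\]
Moreover,
\[
Y=y+\mu\big[\tfrac12g\tr\nabla^2\ell\,g-\nabla\ell_1\tr g-b\nabla\ell\tr\nabla g\,m-b\nabla\ell\tr K(g-m)\big]+O(\mu^2).
\]
In the mean of the integral, the term of order one vanishes. At order $\mu$ the terms containing $m$ cancel, leaving
\[
X\tr\nabla\ell_1-\lambda\ell_1+\mathcal R+b\nabla\ell\tr KX=0 .
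\]
So the mean is $\mu^2(\mp C_0\lambda+O(1))$, with a bound on the $O(1)$ term that does not depend on $C_0$. For large $C_0$, on a given compact subset of $\cN$,
\begin{equation}\label{super}
P\Phi(u^+)\le\Phi(u^+),\qquad P\Phi(u^-)\ge\Phi(u^-).
\end{equation}
Likewise $\delta\varphi(u)/\varphi(u)=-\int_0^Y(\sqrt\mu\,u+\mu r)e^{-\sqrt\mu ur-\mu r^2/2}dr$, which gives
\begin{equation}\label{phidecay}
P\varphi(u)=(1-\mu\lambda+O(\mu^2))\varphi(u).
\end{equation}

\paragraph{Step 3: The rate.}
Choose a smooth $\chi:\mathbb R^M\to[0,1]$, compactly supported in $\cN$ and equal to one near $B\cup\{q_t:t\ge0\}$. Require that $\chi(q_t)$ be nondecreasing and that the support avoid $\{q_t:t\le-1\}$. Put $F^\pm=\chi\Phi(u^\pm)$ and $U_-=\min(\ell,0)^2/2$. Then $F^\pm$ and $PF^\pm$ are at most $Ce^{-U_-/\mu}$, and $V+U_-\ge\Delta$ on $\cN$.

Call a function $f$ \emph{negligible} if $G(|f|)\le e^{-(\Delta+c)/\mu}\bar T$. By Lemma \ref{l-stab}(c), $e^{-U_-/\mu}$ is negligible on any compact set where $V+U_->\Delta$. So is the probability of leaving $\Omega$ in one step other than through the gate.

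For $F=F^\pm$, write
\begin{equation}\label{split}
PF-F=\chi\,(P\Phi(u)-\Phi(u))+\E[\delta\chi\,\Phi(u+\delta u)].
\end{equation}
By Lemma \ref{l-geo}(c), the last term is negligible outside $\cN_0$. On $\cN_0$, Mills' ratio shows that it equals
\[
\mu\Phi(u)(X\tr\nabla\chi+O(\mu)),\qquad \Phi(u)=\sqrt{\frac{\mu}{2\pi}}\ \frac{e^{-\ell\ell_1}}{|\ell|}\,e^{-U/\mu}(1+O(\mu)).
\]
Apply \eqref{laplace} and Laplace's method transverse to the path. At $q_t$, the parameter $b$ enters $\mathsf a$ through the factor $\exp(b\int_{-\infty}^t\dot p\tr\dot q)$. By \eqref{ellid}, it enters $e^{-\ell\ell_1}$ through the factor $\exp(b\int_t^\infty\dot p\tr\dot q)$. The product of these factors is $e^{bA}$. So the last term in \eqref{split} has $G$-integral $ke^{bA}T+o(k\bar T)$, with $k_0>0$ independent of the algorithm.

The initial value of $F^\pm$ is exponentially small. Dynkin's identity for $F^-\le1$, with \eqref{super}, gives $T=O(1/k)$. Letting $S\to\infty$ shows that $\E\sigma=O(1/k)$ and that the exit is through the gate w.o.p. The restriction to bounded $S$ can now be dropped.

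Finally, apply Dynkin's identity to $F^\pm$ at $(S+n)\wedge\sigma$. On the gate, $F^\pm=1-O(e^{-c/\mu})$. By \eqref{fixed}, the event $\{S+n<\sigma\}$ contributes an exponentially small amount. The two inequalities in \eqref{super} now yield \eqref{hazard}. \qed

\medskip
We record one more consequence. On $\overline\Omega\cap\operatorname{supp}\nabla\chi$ we have $\ell\le-c$, so the last term in \eqref{split} is always exponentially small. Apply Dynkin's identity over $n$ steps and use \eqref{fixed}. From any state in $\Omega$, this gives
\begin{equation}\label{commit}
\Prob(\sigma\le n)\ge F^--e^{-c/\mu},\qquad \Prob(\sigma\le n,\text{ exit through the gate})\le F^++e^{-c/\mu}.
\end{equation}

\section{Proof of Lemma \ref{l-order}}\label{E}

Take $S=\infty$ and $p=-\nabla U$. By Lemma \ref{l-rate}, $k\bar T=O(1)$, so negligible functions have exponentially small $G$-integrals. Let $u_1$ be $u^+$ for the first algorithm and $u_2$ be $u^-$ for the second. Put
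\[
F=\chi(x)\Phi(u_1),\qquad \Pi=\Phi(u_1)-\Phi(u_2),\qquad L=(u_2-u_1)/\sqrt\mu .
\]
By \eqref{super}, $P\Pi\le\Pi$. We use $\Pi$ and $L$ only when $x$ is near $\operatorname{supp}\chi$ and $\|z-x\|\le\eta_0$, for a small constant $\eta_0$.

\paragraph{Step 1: Two barriers.}
The first barrier prevents the algorithms from separating along a level set of $\ell$. The second prevents them from separating before they approach the saddle. Let $D=\nabla\ell(x)\tr d$ and $\nu_1=1+D^2$, and define
\[
\Xi_1=\log(\nu/\nu_1)-C_1\ell(x)-C_2,\qquad \Xi_2=-\ell(x)-\eta-C_3\nu^{-\kappa}.
\]
By \eqref{dd} and \eqref{ellid}, the leading term of $\mu^{-1}\E_p\,\delta\Xi_1$ is
\begin{equation}\label{cone}
\frac{2d\tr(\mathsf f-Kd)}{\nu}-\frac{2D(\lambda D+\nabla\ell\tr\mathsf f)}{\nu_1}+C_1\lambda\ell .
\end{equation}
The first two terms are bounded. At $w^s$ we have $\mathsf f=0$ and $K=\nabla^2J$, and $\nabla\ell$ spans the negative eigenspace. If $\nu\ge R_0\nu_1$ with $R_0$ large, then $d$ is long and almost orthogonal to $\nabla\ell$. For such $d$, the first two terms sum to at most $-c$ near $w^s$.

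On the rest of the arc $\mathcal A=\{q_t:t\ge-1\}\cup\{w^s\}$ we have $\ell\le-c$. So for large $C_1$, \eqref{cone} is at most $-c$ on a neighborhood $\cN_1$ of $\mathcal A$ whenever $\nu\ge R_0\nu_1$. We take $\cN_1$ so thin that $\chi=1$ near $\cN_1\setminus\cN_0$.

Choose the remaining constants in the following order.
\begin{itemize}
\item Take $\kappa>0$ so small that $|\delta\nu^{-\kappa}|\le\mu\lambda\nu^{-\kappa}$. This is possible by \eqref{dd}.
\item Take $C_2,C_3$ so large that $\Xi_1\ge-1$ implies $\nu\ge R_0\nu_1$, and that $\Xi_1,\Xi_2\le-1$ when $x\in\cN_0$ and $\|d-d^o(x)\|\le1$.
\item Take $\eta_0$ small, and then $\eta\ll\eta_0$. In particular, require $B\cap\{0\le\ell\le\eta\}\cap\{V\le\Delta\}\subset\cN_1$. This is possible because these compact sets decrease to $\{w^s\}$.
\end{itemize}
Call a state \emph{regular} if $\|z-x\|\le\eta_0$ and $\Xi_1,\Xi_2<0$. At such a state $\nu\le C\nu_1$, with $C$ independent of $\eta_0$ and $\eta$. Also $L=D+O(1)+O(\eta_0\sqrt\nu)$. For small $\eta_0$ it follows that
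\begin{equation}\label{regular}
\sqrt\nu\le C(1+|L|),\qquad |\delta L|\le C\mu(1+|L|),\qquad |\delta\Xi_j|\le C\mu .
\end{equation}

Let $\hat\E$ denote one-step expectation with weight proportional to $\Phi(u_1+\delta u_1)$. The function $(\log\Phi)'(u)-\max(-u,0)$ is bounded. Hence this weight agrees with that of $\E_p$ up to a factor $1+o(1)$ when $\ell\le0$, and up to a factor $1+O(\eta)+o(1)$ when $0<\ell<\eta$.

Consider a regular state with $x\in\cN_1$. If $\Xi_1\ge-\eta/2$, then \eqref{cone} gives
\[
\hat\E\,\delta\Xi_1\le\mu(-c+O(\eta_0+\eta)+o(1)).
\]
If $\Xi_2\ge-\eta/2$, then $\ell(x)<0$, and
\[
\hat\E\,\delta\Xi_2\le\mu\big(\lambda\ell+\lambda C_3\nu^{-\kappa}+o(1)\big)=\mu\big(-\lambda(\Xi_2+\eta)+o(1)\big).
\]
Both drifts are at most $-c\mu$, so \eqref{drift} applies. If instead $\Xi_j<-\eta/2$, then $e^{s\Xi_j/\mu}$ is exponentially small before and after the step. Thus, for small $s$, the function $h=e^{s\Xi_1/\mu}+e^{s\Xi_2/\mu}$ satisfies
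\begin{equation}\label{barrier}
P(Fh)\le Fh+e^{-c/\mu}F\qquad\text{at regular states with }x\in\cN_1\setminus\cN_0 .
\end{equation}

\paragraph{Step 2: Smoothing the positive part.}
Let $\omega$ be a smooth convex function with $\omega(t)=1+\max(t,0)$ for $|t|\ge1$. Then $\omega'\ge0$ and $\omega-t\omega'\ge1$. Define
\[
Z=C_4\mu\,\varphi(u_1),\qquad t=\Pi/Z,\qquad \Psi=Z\,\omega(t).
\]
We have $\max(\Pi,0)+Z\le\Psi\le\max(\Pi,0)+2Z$. We claim that for large $C_4$,
\begin{equation}\label{psi}
P\Psi\le\Psi\qquad\text{at regular states.}
\end{equation}
Indeed, there is the exact identity
\[
P\Psi-\Psi=(\omega-t\omega')(PZ-Z)+\omega'\,(P\Pi-\Pi)+\E\big[(Z+\delta Z)\big(\omega(t+\delta t)-\omega(t)-\omega'(t)\delta t\big)\big].
\]
By \eqref{super} and \eqref{phidecay}, the first two terms sum to at most $-c\mu Z$. For the third, write
\[
t=-\frac1{C_4\sqrt\mu}\int_0^Le^{-\sqrt\mu\,u_1r-\mu r^2/2}\,dr .
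\]
If $|L|\le1$, then \eqref{regular} gives $|\delta t|\le C\sqrt\mu/C_4$. The third term is then at most $C\mu Z/C_4^2$. If $|L|>1$, then $t$ and $t+\delta t$ have the same sign and magnitude at least $c/(C_4\sqrt\mu)$. They lie in one linear piece of $\omega$, so the third term vanishes. This proves \eqref{psi}.

\paragraph{Step 3: The joint test function.}
Define
\[
\Theta=\begin{cases}\min\{F,\ \chi(x)\Psi+Fh\},&\|z-x\|\le\eta_0,\\ F,&\text{otherwise.}\end{cases}
\]
We bound $P\Theta-\Theta$ for $x,z\in\Omega$ in three regions.

\emph{(i) $x\notin\cN_0\cup\cN_1$.} Here $P\Theta\le PF$. This is negligible by Lemma \ref{l-geo}(c) and the choice of $\eta$.

\emph{(ii) $x\in\cN_1\setminus\cN_0$.} If $\Theta=F$, then $P\Theta\le PF\le\Theta$. If $\Theta<F$, then $h<1$, so the state is regular. We show that in this case $\|z-x\|<\eta_0/2$.

Otherwise $\nu\ge c\mu^{-2}$, and $\Xi_2<0$ gives $-2\eta\le\ell(x)<\eta$. By \eqref{regular}, $|\ell(z)-\ell(x)|\ge c\eta_0$. Since $\ell(z)<\eta\ll\eta_0$, this forces $\ell(z)\le-3\eta$. Then $\Phi(u_2)\le Z$, so $\Psi\ge\Pi+Z\ge F$. This contradicts $\Theta<F$.

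The next state therefore still has $\|z-x\|\le\eta_0$. By \eqref{barrier} and \eqref{psi}, $P\Theta-\Theta\le e^{-c/\mu}F$, which is negligible.

\emph{(iii) $x\in\cN_0$.} Call the state \emph{exceptional} if $\|d-d^o(x)\|$ or the distance from $x$ to the optimal path exceeds $C_5\eps_\mu$. The two choices of $p$ in \eqref{ddef} change $d$ only by $O(\mu)$. Write $e^{-U/\mu}=e^{(V-W-\Delta)/\mu}$ and use \eqref{poly}. Exceptional states then contribute at most
\[
\mu^{cC_5^2-C}e^{-\Delta/\mu}\bar T
\]
to $G(PF)$. This is $O(\mu)$ for large $C_5$.

At the other states, the definition of $L$ gives
\[
-\ell L=p\tr d-\ell\,(\ell_1^{(2)}-\ell_1^{(1)})+(a_2-a_1)U+O(\mu),
\]
where $\ell_1^{(j)}$ belongs to algorithm $j$. At $x=q_t$ and $d=d^o(q_t)$, the first term is $\int_{-\infty}^tp\tr\mathsf f$, and the next two sum to $\int_t^\infty p\tr\mathsf f$. Hence
\begin{equation}\label{ratio}
-\ell L=\alpha_2-\alpha_1+O(\eps_\mu),\qquad \Phi(u_2)/\Phi(u_1)=e^{\alpha_2-\alpha_1}+O(\eps_\mu).
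\end{equation}
Since $\alpha_2\ge\alpha_1$ and $Z=O(\sqrt\mu)\Phi(u_1)$ here, we get $\Psi\le C\eps_\mu\Phi(u_1)$. Also $h$ is exponentially small before and after the step. So $\Theta=\chi\Psi+Fh$, and \eqref{psi} gives
\[
P\Theta-\Theta\le C\mu\eps_\mu\Phi(u_1).
\]
By \eqref{laplace}, $\mu\,G(\Phi(u_1)\mathbf 1_{\cN_0})=O(k\bar T)=O(1)$.

Combining the three regions, Dynkin's identity shows that the mean of $\Theta$ at time $\sigma_1\wedge\sigma_2$ is $O(\eps_\mu)$.

\paragraph{Step 4: Conclusion.}
Suppose $\sigma_1<\sigma_2$ and the first algorithm exits through the gate. At that time $F\ge1-e^{-c/\mu}$. Either $\Theta=F$, or $\chi(z)=1$ and $\Theta\ge\Pi\ge1-\Phi(u_2)-e^{-c/\mu}$. In both cases \eqref{commit} bounds the conditional probability of $\{\sigma_2>\sigma_1+n\}$ by $\Theta+2e^{-c/\mu}$. Taking expectations proves the lemma. \qed

\section{Proof of Theorem \ref{t-all}}\label{F}

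By the moment bound in Lemma \ref{l-stab}(b), exponentially unlikely events contribute an exponentially small amount to $\E\|w_i-x_i\|^2$. Choose $\gamma_0>0$ smaller than a quarter of every depth and of every gap between depths. Put $I_0=n$ and $I_{r+1}=\lceil e^{(\Delta_r+\gamma_0)/\mu}\rceil$.

We use three facts about an algorithm started near a minimizer of depth $\Delta$. For the deepest minimizer we use the domain $\{V<\Delta-\gamma_0/4\}$.
\begin{enumerate}
\item Unless the well is the deepest, the algorithm reaches the successor within $e^{(\Delta+\gamma_0/2)/\mu}$ steps w.o.p. This follows from Lemma \ref{l-rate} and Markov's inequality.
\item The exit time avoids any fixed interval of length $2e^{(\Delta-\gamma_0)/\mu}$ w.o.p. Indeed, \eqref{fixed} bounds the probability of exit at a given time after $n$ by $e^{-(\Delta-\gamma_0/2)/\mu}$. Lemma \ref{l-stab}(a) covers earlier times.
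\item At any fixed time after $2n$, w.o.p.\ the algorithm either has exited or has spent the preceding $n$ steps in a given small ball around the minimizer. This again follows from \eqref{fixed}.
\end{enumerate}

\emph{Times $i\le I_0$.} During the first $O(1/\mu)$ steps, Gronwall's inequality gives $\|w_i-x_i\|=O(\mu)$. Lemmas \ref{l-stab}(a) and \ref{l-pair}(a) extend this bound, w.o.p., up to $I_0$.

\emph{Times $I_r\le i\le I_{r+1}$, with $r<R$.} By facts 1--3 and induction, both algorithms are near $y_r$ at time $I_r$ w.o.p. Restart there, and let $\sigma_1,\sigma_2$ be the exit times from this well, on the original clock.

The wells between $y_r$ and $y_{r+1}$ are shallower than $y_r$. So w.o.p.\ each algorithm reaches $y_{r+1}$ within $e^{(\Delta_r-\gamma_0)/\mu}$ steps of its exit, and stays in that well until $I_{r+1}$. By facts 2 and 3, at time $i$ algorithm $j$ is w.o.p.\ near $y_r$ if $i<\sigma_j$, and near $y_{r+1}$ otherwise. In either case it has been there for $n$ steps. When both are near the same minimizer, Lemma \ref{l-pair}(a) applies. Uniformly over these $i$, therefore,
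\begin{equation}\label{twostate}
\E\|w_i-x_i\|^2=\big(\|y_{r+1}-y_r\|^2+o(1)\big)\,\Prob(\sigma_1\wedge\sigma_2\le i<\sigma_1\vee\sigma_2)+O(\mu^2).
\end{equation}
Let $\varrho=e^{-|bA_r-a\Delta_r|}$, and let $t$ be $i$ times the larger of the two exit rates. By Theorem \ref{t-joint}, the probability in \eqref{twostate} is $e^{-\varrho t}-e^{-t}+o(1)$, uniformly in $t$. The supremum of $e^{-\varrho t}-e^{-t}$ is $\mathfrak d(\varrho)$.

If $\varrho=1$, apply Lemma \ref{l-order} in both directions. Together with fact 2, it bounds the probability in \eqref{twostate} by $O(\eps_\mu)$.

\emph{Times $i\ge I_R$.} Let $I=\lceil e^{(\Delta_R-\gamma_0)/\mu}\rceil$. Up to time $I$, both algorithms remain in the deepest well w.o.p. For $i>I$, Lemma \ref{l-stab}(b) places each algorithm near some minimizer at a time in $[i-I,i-I+n]$ w.o.p. By fact 1, it reaches $y_R$ within a further $I/2$ steps. By fact 2, it stays in that well until time $i$. In both cases, fact 3 and Lemma \ref{l-pair}(a) give $\E\|w_i-x_i\|^2=O(\mu^2)$, uniformly in $i$.

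Taking the supremum over these finitely many ranges proves \eqref{main} and \eqref{mainrate}. \qed

\section{Proof of Theorem \ref{t-lower}}\label{G}

The upper bound follows from \eqref{scalarA} and Theorem \ref{t-all}. For the lower bound we work in the well $y_0$, restarting at time $n$. Algorithm 1 is \eqref{sgd}, and algorithm 2 has $b>0$. Take $S=\lfloor1/k\rfloor$, so that $kT\ge c$ by Theorem \ref{t-joint}.

Let $F_j=\chi\Phi(u_j)$ be the function of Appendix \ref{D} for algorithm $j$, now with $C_0=0$. Define
\[
\Upsilon(F_1,F_2)=\sqrt{(F_2-F_1)^2+\mu F_1^2}-\sqrt\mu\,F_1 .
\]
This function is convex and homogeneous of degree one. It has bounded gradient, and
\[
0\le\Upsilon\le|F_2-F_1|,\qquad |\partial_1\Upsilon+\partial_2\Upsilon|\le\sqrt\mu .
\]
At the origin we use the subgradient zero. By convexity,
\[
P\Upsilon-\Upsilon=\sum_j\partial_j\Upsilon\,(PF_j-F_j)+\mathcal B,\qquad \mathcal B\ge0 .
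\]

The first term of \eqref{split} is now $O(\mu^{5/2})\chi\varphi(u_j)$. Summing \eqref{phidecay} and using \eqref{laplace} gives $G(\chi\varphi(u_j))=O(\mu^{-3/2})$. So these terms contribute $O(\mu)$ in total. The exceptional states of Appendix \ref{E}, with either algorithm in the first role, also contribute $O(\mu)$.

At the other states in $\cN_0$, the cutoff terms in \eqref{split} contribute
\[
\mu X\chi'(x)\sum_j\partial_j\Upsilon\,\Phi(u_j)+O(\mu^2)\Phi(u_1),\qquad\text{where } X\chi'\ge0 .
\]
If $\chi(x)\ge\mu^{1/4}$, Euler's identity shows that the sum is $\Upsilon/\chi(x)+O(\mu^{3/4})\Phi(u_1)$. Otherwise $\chi'=O(\mu^{1/8})$, and the sum is $O(\eps_\mu)\Phi(u_1)$ by \eqref{ratio}. In both cases the contribution is at least $-o(\mu^{3/2})\Phi(u_1)$.

Now consider an interval in $\cN_0$ on which $\chi$ and $X\chi'$ are bounded below. Put $t=(F_2/F_1-1)/\sqrt\mu$. There the cutoff terms contribute at least
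\[
\mu^{3/2}F_1\big(c(\sqrt{1+t^2}-1)-o(1)\big).
\]
To bound $\mathcal B$, expand Mills' ratio:
\[
\log(F_2/F_1)=p(x)d+b\int_x^{w^s}X\,dp+\mu\,e(x,d)+O(\mu^2),
\]
with $e$ smooth. For additive noise, $\delta x=-\mu g$ and $\delta d=-\mu J''(d+bg)+O(\mu^2)$. Also $Xp'=J''p$ by \eqref{ham}. Up to $O(\mu^2)$, the random part of $\delta\log(F_2/F_1)$ is therefore
\[
-\mu\theta\,(bJ''p+p'd-bXp')=-\mu\theta\,p'd .
\]
Here $p'=V''>0$ and $d=d^o+o(1)$, while $p\,d^o=b\int_{w^o}^xX\,dp>0$. Hence $\E(\delta t)^2\ge c\mu$ and $\delta t=O(\sqrt\mu)$. It follows that
\[
\mathcal B\ge c\mu^{3/2}F_1(1+t^2)^{-3/2}.
\]
The two contributions sum to at least $c\mu^{3/2}F_1$ for every $t$. By \eqref{laplace} and Dynkin's identity, at the time $S'=S\wedge\sigma_1\wedge\sigma_2$,
\[
\E|F_2-F_1|\ge\E\Upsilon\ge c\sqrt\mu .
\]

By \eqref{commit}, $F_j$ differs in mean by $O(\mu^{3/2})$ from the conditional probability that algorithm $j$ exits by time $S'+n$. So exactly one algorithm exits by then with probability at least $c\sqrt\mu$. By \eqref{fixed}, the other lies in $\{V\le\Delta/4\}$ at that time w.o.p. By Lemma \ref{l-rate}, it then stays in the well for $2/k$ further steps with probability bounded below. Applying \eqref{twostate} at $i=\lfloor2/k\rfloor$ completes the proof. \qed

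\begin{thebibliography}{99}\small
\bibitem{Az} W. Azizian, F. Iutzeler, J. Malick, and P. Mertikopoulos. The global convergence time of stochastic gradient descent in non-convex landscapes: Sharp estimates via large deviations. arXiv:2503.16398, 2025.
\bibitem{BCS} D. Bao, S.-S. Chern, and Z. Shen. \emph{An Introduction to Riemann--Finsler Geometry}. Springer, 2000.
\bibitem{BR} F. Bouchet and J. Reygner. Generalisation of the Eyring--Kramers transition rate formula to irreversible diffusion processes. \emph{Ann. Henri Poincar\'e}, 17, 2016.
\bibitem{BEGK} A. Bovier, M. Eckhoff, V. Gayrard, and M. Klein. Metastability in reversible diffusion processes I. \emph{J. Eur. Math. Soc.}, 6, 2004.
\bibitem{DD} M. V. Day and T. A. Darden. Some regularity results on the Ventcel--Freidlin quasi-potential function. \emph{Appl. Math. Optim.}, 13, 1985.
\bibitem{NG} The Eyring--Kramers formula for non-Gibbsian diffusions in a double-well potential. arXiv:2612.22087, 2026.
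\bibitem{FGS} F. Flandoli, B. Gess, and M. Scheutzow. Synchronization by noise. \emph{Probab. Theory Related Fields}, 168, 2017.
\bibitem{FW} M. I. Freidlin and A. D. Wentzell. \emph{Random Perturbations of Dynamical Systems}. Springer, 3rd edition, 2012.
\bibitem{HV} M. Heymann and E. Vanden-Eijnden. The geometric minimum action method: A least action principle on the space of curves. \emph{Comm. Pure Appl. Math.}, 61, 2008.
\bibitem{Ku} H. J. Kushner. \emph{Approximation and Weak Convergence Methods for Random Processes}. MIT Press, 1984.
\bibitem{LM} D. Le Peutrec and L. Michel. Sharp spectral asymptotics for non-reversible metastable diffusion processes. arXiv:1907.09166, 2019.
\bibitem{LMN} D. Le Peutrec, L. Michel, and B. Nectoux. Eyring--Kramers formula for the mean exit time of non-Gibbsian elliptic processes: The non characteristic boundary case. arXiv:2509.17678, 2025.
\bibitem{LS} J. Lee and I. Seo. Non-reversible metastable diffusions with Gibbs invariant measure I: Eyring--Kramers formula. arXiv:2008.08291, 2020.
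\bibitem{Li} H. Li. Sampling and curvature in first-exit comparisons for momentum SGD. arXiv:2610.25191, 2026.
\bibitem{MS} F. Martinelli and E. Scoppola. Small random perturbations of dynamical systems: Exponential loss of memory of the initial condition. \emph{Comm. Math. Phys.}, 120, 1988.
\bibitem{Ral} J. Ralston. Gaussian beams and the propagation of singularities. In \emph{Studies in Partial Differential Equations}, MAA, 1982.
\bibitem{Wang} R. Wang, S. Malladi, T. Wang, K. Lyu, and Z. Li. The marginal value of momentum for small learning rate SGD. arXiv:2307.15196, 2023.
\bibitem{WKH} W. Wiegerinck, A. Komoda, and T. Heskes. Stochastic dynamics of learning with momentum in neural networks. \emph{J. Phys. A}, 27, 1994.
\bibitem{YYS} K. Yuan, B. Ying, and A. H. Sayed. On the influence of momentum acceleration on online learning. \emph{J. Mach. Learn. Res.}, 17:1--66, 2016.
\end{thebibliography}

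\end{document}
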